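# The Minimax Value of Data Reuse in Non-Stationary Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits whose reward model changes $S$ times, at unknown times, among $M$ unknown members of a class of size $e^k$. No separation between models or spacing between changes is assumed. With $A$ actions and horizon $T$, we show that the minimax regret is, up to logarithmic factors and truncation at $T$,
$$\sqrt{T\big(MAk+\min\{AS,\ MA\sqrt{kS}+MS\}\big)}.$$
Once changes are frequent, their cost depends on neither the number of actions nor the size of the class. The upper bound uses tests that remain centered on data contaminated by undetected changes. We also prove that the rate cannot be attained without knowledge of $S$. Finally, we extend the algorithm to recurring Markov decision processes with unknown transitions. There the leading regret term is $\widetilde O(\sqrt{MST})$, with no dependence on the number of states, the number of actions or the episode length.

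## 1 Introduction

### 1.1 Background and Overview

Gafni, Iyengar and Zeevi (2026) study the tracking of a scalar mean that changes $S$ times among $M$ separated values. They show that when $S=\widetilde O(\sqrt T)$, a learner can match an oracle that knows which value is active. They leave open the case in which the learner's actions determine what it observes. This paper answers that question for contextual bandits with general function classes, and determines the leading term for tabular reinforcement learning.

**The value of recurrence.** A policy that knows the change points and restarts at each one has worst-case regret of order $\sqrt{SAkT}$. A policy that also knows which segments share a model has regret of order $\sqrt{MAkT}$, the *perfect-reuse benchmark*. Without either piece of information, one can feed a long-term-memory predictor (Bousquet and Warmuth, 2002) to SquareCB (Foster and Rakhlin, 2020) and obtain
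$$\widetilde O\Big(\sqrt{T(MAk+AS)}\Big).\tag{1}$$
To our knowledge this is the best guarantee available from existing methods. It pays to explore all $A$ actions after every change, and it is vacuous when the average segment is shorter than $A$.

**The price of hidden labels.** A learner that knew the $M$ models would only need to explore their $M$ best actions. Learning the models is difficult, because a segment can end before it reveals which model is active. Pooling segments does not help directly, since different models can cancel. The remaining signal is the correlation between rewards within a segment. For $M\le A$ this leads to four regimes.

| Number of changes | Minimax regret |
|---|---|
| $S\le Mk$ | $\sqrt{MAkT}$ |
| $Mk\le S\le M^2k$ | $\sqrt{AST}$ |
| $M^2k\le S\le A^2k$ | $\sqrt{MAT}\,(kS)^{1/4}$ |
| $S\ge A^2k$ | $\sqrt{MST}$ |

### 1.2 Main contributions

**An optimal reuse algorithm.** *Span-Audited Reuse* (SAR) attains the rates in the last two rows (Theorem 4.1). It improves on (1) by a factor of up to $\sqrt{A/M}$. SAR never locates a change point or labels an observation. It tests whether a candidate set of $M$ models spans the current rewards, and for the true set this holds on both sides of every change.

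**Lower bounds.** All four rates are optimal (Theorem 4.3), so the threshold for perfect reuse is $S\approx Mk$. The tuning to $S$ is also necessary. A policy that is optimal in stationary environments must pay $S^{1/3}$ where a tuned policy pays $S^{1/4}$ (Theorem 4.4).

**Reinforcement learning.** For recurring MDPs we obtain regret $\widetilde O(\sqrt{MST})+\mathrm{poly}\cdot(\sqrt T+S)$, where the size of the MDP enters only the polynomial (Theorem 4.5).

### 1.3 Related literature

**Online learning with memory.** Long-term memory was introduced for expert advice by Bousquet and Warmuth (2002). Zheng et al. (2019) obtain gains for bandits with sparse losses, and Azizi et al. (2022) for non-contextual bandits with few optimal arms. Li, Wu and Wang (2021) treat recurring linear models under detectability, separation and context-regularity assumptions. We need none of these. Our random exploration at several scales follows Auer, Gajane and Ortner (2019) and Wei and Luo (2021), whose algorithms relearn the model after changes. Marinov and Zimmert (2021) rule out adaptation to $S$ against adaptive adversaries, whereas our environments are fixed in advance.

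**Learning from unlabeled mixtures.** Second moments within small batches are used for mixed regression by Kong et al. (2020). Fourth-root rates appear in offline estimation of Markov-switching Gaussian mixtures (Zhang and Weinberger, 2022; Karagulyan and Ndaoud, 2024), and our lower bound uses the same sign symmetry. Duong, Wang and Zhang (2024, 2026) learn a shared subspace online across linear bandit tasks. They have known task boundaries, so their data are not contaminated.

## 2 Problem formulation

The learner knows a class $\mathcal F$ of at most $N$ functions $\mathcal X\times\mathcal A\to[0,1]$. Here $|\mathcal A|=A$, $N\ge2$ and $k=\log N$. An *environment* fixes the following in advance:

- contexts $x_1,\dots,x_T$;
- models $f_1,\dots,f_T\in\mathcal F$, taking at most $M\le T$ distinct values and changing at most $S$ times, where $S\ge1$;
- for each $t$ and $a$, a reward law on $[0,1]$ with mean $f_t(x_t,a)$.

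In round $t$ the learner sees $x_t$, chooses $a_t$, and observes an independent draw $Y_t$ from the corresponding law. We write $f(a)$ for $f(x_t,a)$ when the round is clear. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_af_t(a)-f_t(a_t)\Big).$$
The minimax regret is $R_T^\star=\sup_{\mathcal F}\inf_{\text{policy}}\sup_{\text{environment}}R_T$, where the policy knows $T$, $S$ and $M$. Set $\lambda=1+\lceil\log_2T\rceil$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

**Structured actions.** We prove the upper bound in a more general form. Each context $x$ comes with a known linear space $E_x\subseteq\mathbb R^{\mathcal A}$ of dimension less than $d$. The unknown misspecification is
$$\varepsilon_t=\min_{u\in E_{x_t}}\|f_t(x_t,\cdot)-u\|_\infty\le1 .$$
The choice $E_x=\mathbb R^{\mathcal A}$, $d=A+1$, $\varepsilon_t=0$ is always available.

## 3 The Span-Audited Reuse (SAR) Algorithm

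Set
$$\Gamma=64\lambda^3M\big(d\sqrt{kS}+S\big),\qquad\delta=\sqrt{\Gamma/T},\qquad\eta=\sqrt{k/S}.$$
SAR is used when $\Gamma\le dS$, which implies
$$M\le d,\qquad Mk\le S,\qquad\eta\le1/(64\lambda^3).\tag{2}$$
We assume $\delta\le1/2$, since otherwise any policy satisfies Theorem 4.1.

### 3.1 Decision/audit split

As in Gafni et al. (2026), the rounds form two streams. The *decision stream* trains a forecaster. It gives each sequence in $\mathcal F^T$ with at most $M$ values and $S$ changes the weight $\exp(-\frac12\text{loss})$, where the loss is the squared error on past decision rounds. The forecast $\hat f_t$ is the weighted average of the sequences' round-$t$ models, and $\hat a_t$ maximizes it. All ties are broken by fixed rules.

The *audit stream* decides where to explore. A *library* is a tuple $W\in\mathcal F^M$. An *auditor* is a pair $\ell=(\Delta,L)$ of powers of two with $2\delta\le\Delta\le1$ and $1\le L\le T$. There are $J\le\lambda^2$ auditors. Auditor $\ell$ cuts time into consecutive *blocks* of length $L$. It keeps a distribution $w_\ell$ over libraries, which starts uniform and changes only at the end of a complete block.

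### 3.2 Designs and probes

Fix a round and a scale $\Delta$, and put
$$c(a)=1+\big(\hat f_t(\hat a_t)-\hat f_t(a)\big)/\Delta\in[1,2/\Delta].$$
A *design* is a vector $p\ge0$ with $\sum_ap(a)c(a)=1$. To *draw from* $p$ is to play $a$ with probability $p(a)$, and otherwise to *abstain* and play $\hat a_t$. A draw loses at most $\Delta$ of forecast reward in expectation. This reweighting by gaps is borrowed from Zhu et al. (2022).

For designs $p^0$ and $p^W$, write $\langle u,v\rangle_0=\sum_ap^0(a)u(a)v(a)$, with norm $\|\cdot\|_0$, and $\|u\|_W^2=\sum_ap^W(a)u(a)^2$. The forecast error is $e_t=f_t-\hat f_t$.

**Proposition 3.1 (Designs and probes).** From $x_t$, $\hat f_t$ and $\Delta$ one can construct a design $p^0$ and, for every library $W$, a design $p^W$ and *probes* $h_a^W\in\mathbb R^{\mathcal A}$, such that for all $a\in\mathcal A$:

1. $\|h_a^W\|_0\le1$ and $\|h_a^W\|_\infty\le\sqrt{2d/\Delta}$;
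2. $\langle g-\hat f_t,h_a^W\rangle_0=0$ for every $g\in W$;
3. $\Big|e_t(a)/\sqrt{c(a)}-\sqrt{2d}\,\langle e_t,h_a^W\rangle_0\Big|\le\sqrt{2M}\,\|e_t\|_W+4\sqrt d\,\varepsilon_t$.

Thus an underestimated action is either visible under $p^W$, at a cost governed by $M$, or it leaves evidence against $W$ under $p^0$.

### 3.3 Compatibility scores

For an auditor of scale $\Delta$, let
$$q=\frac\delta\Delta,\qquad n=\frac{\delta T}{S\Delta},\qquad\beta=\frac\Delta{\sqrt{32d}},\qquad m^*=\lceil9\lambda/\beta^2\rceil .$$
If $n\ge16Jm^*$, the auditor is *strong*, and we set $m=m^*$ and $\iota=16Jm/n$. Otherwise it is *weak*, and we set $m=\lfloor n/(16J)\rfloor$ and $\iota=1$.

For $f\in\mathcal F$, let $h_t^{W,f}$ be the round-$t$ probe of $W$ at the best action of $f$. Round $t$ is *$(W,f)$-flagged* if $\langle f-\hat f_t,h_t^{W,f}\rangle_0\ge\beta$.

Let $I$ be the set of rounds that the auditor sampled in a block. Let $I^{W,f}$ consist of the first $m$ flagged rounds of $I$, and be empty if there are fewer than $m$. Put
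$$X_t^{W,f}=h_t^{W,f}(a_t)\big(Y_t-\hat f_t(a_t)\big)$$
if $t\in I^{W,f}$ and the draw did not abstain, and $X_t^{W,f}=0$ otherwise. For a second library $V=(g_1,\dots,g_M)$, define
$$\xi_t=\frac{(X_t^{W,g_j})_{j\le M}}{\sqrt m},\qquad G_{ij}=\frac1m\sum_{t\in I^{W,g_i}\cap I^{W,g_j}}\langle h_t^{W,g_i},h_t^{W,g_j}\rangle_0,\qquad U=\sum_{s\ne t}\xi_s^\top(\mathrm{Id}+G)^{-1}\xi_t .$$
With $\operatorname{clip}$ denoting truncation to $[-1,1]$, the *score of $V$ against $W$* is
$$\psi(V,W)=\begin{cases}\mathbf 1\{\max_j\sum_tX_t^{W,g_j}\ge m\beta/2\}&\text{for a strong auditor},\\ \operatorname{clip}(\eta U)&\text{for a weak auditor}.\end{cases}$$

### 3.4 Library update

The auditor applies the Prod rule (Cesa-Bianchi, Mansour and Stoltz, 2007) to the symmetric game between libraries:
$$w_\ell(V)\leftarrow w_\ell(V)\Big(1+\frac18\sum_Ww_\ell(W)\big[\psi(V,W)-\psi(W,V)\big]\Big).\tag{3}$$
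By antisymmetry, the weights still sum to one.

> **Algorithm 1 (SAR).** Each block of each auditor is independently *active* with probability $q/\iota$. In round $t$:
>
> 1. Draw a stream and an auditor $\ell$, uniformly and independently. Use the parameters and designs of $\ell$.
> 2. *Decision stream.* With probability $q$, sample $W\sim w_\ell$ and draw from $(p^0+p^W)/2$. Otherwise play $\hat a_t$. Give the observation to the forecaster.
> 3. *Audit stream.* Toss a coin with success probability $\iota$. If it succeeds and the current block of $\ell$ is active, draw from $p^0$ and add $t$ to that block's sample $I$. Otherwise play $\hat a_t$ and discard the observation.
> 4. Every auditor whose active block ends at $t$ applies (3).

**Computational complexity.** SAR enumerates libraries and model sequences. The guarantees below are statistical, and we do not claim polynomial running time.

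## 4 Regret analysis

### 4.1 Upper bound

**Theorem 4.1 (Regret of SAR).** If $\Gamma\le dS$, then in every environment
$$R_T\lesssim\lambda^{7/2}\sqrt{TM\big(d\sqrt{kS}+S\big)}+\lambda^2d\sum_t\varepsilon_t .$$

**Corollary 4.2 (Dimension-free switching cost).** For all values of the parameters, some policy has
$$R_T\lesssim\lambda^{7/2}\sqrt{MST}+\lambda^7(d+M)\Big(\sqrt{MkT}+\sum_t\varepsilon_t\Big).$$

**Proof sketch.** The full proofs are in Appendix A.

**Step 1: Regret decomposition.** The main loss comes from rounds in which the forecast underestimates the best reward and the libraries' designs do not reveal this.

**Step 2: Contamination.** The true library contains the active model in every round. By Proposition 3.1(2), the statistics $X_t$ against it are centered, wherever the changes fall.

**Step 3: Accumulating evidence.** In a stationary block with many rounds of the kind in Step 1, the true library scores against a constant fraction of its competitors. Its weight can grow by a factor of at most $e^{Mk}$, which limits the number of such blocks.

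### 4.2 Lower bound

**Theorem 4.3 (Minimax regret).** Let $2\le A\le T$, $2\le M\le S+1\le T$ and $N\ge T^9$. With $\Psi=MAk+\min\{AS,\ MA\sqrt{kS}+MS\}$,
$$\lambda^{-3}\min\{T,\sqrt{T\Psi}\}\ \lesssim\ R_T^\star\ \lesssim\ \lambda^{7/2}\min\{T,\sqrt{T\Psi}\}.$$
The upper bound holds for all $N\ge2$.

**Theorem 4.4 (Cost of adaptation).** Let $T$ exceed a universal constant, and let $100\le A\le T$, $S\le T/(100\lambda)$ and $R_0>0$. There is a class of size at most $T^9$ with the following property. Any policy with regret at most $R_0$ in all environments without changes has
$$R_T\gtrsim\lambda^{-3}\min\big\{T,\ \sqrt{AST},\ (A^2ST^2/R_0)^{1/3}\big\}$$
in some environment with at most two models and $S$ changes.

For $S\le\min\{A^2,T/A\}$ and the optimal value $R_0=\widetilde O(\sqrt{AT})$, this bound is $\widetilde\Omega(\sqrt{AT}\,S^{1/3})$. A policy tuned to $S$ attains $\widetilde O(\sqrt{AT}\,S^{1/4})$ on the same class.

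**Proof sketch.** We hide $M/2$ decision rules among many random ones. In each segment, one of them has its reward raised or lowered by $\Delta$, with a fair sign. A learner that has not found this rule agrees with it about $L/A$ times in a segment of length $L$. The sign cancels the first-order signal, so the segment carries information of order $(L\Delta^2/(AM))^2$ about each rule. Appendix B makes this rigorous for adaptive learners.

### 4.3 Discussion and extensions

Consider episodic MDPs with $X$ states, $A$ actions, $H$ steps and a fixed initial state. The payoff of an episode is a known $[0,1]$-valued function of its trajectory. Unknown binary rewards are covered by appending them to the state. Over $T$ episodes the transition kernels follow a fixed unknown sequence, with at most $M$ values and $S$ changes between episodes. Regret is measured against the best policy for each episode.

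**Theorem 4.5 (Recurring MDPs).** Some policy has
$$R_T\lesssim\lambda^{7/2}\sqrt{MST}+\operatorname{poly}(M,X,A,H,\lambda)\,(\sqrt T+S).$$

The first term dominates when $\mathrm{poly}\le S\le T/\mathrm{poly}$. For $2\le M\le A$ it is optimal up to logarithmic factors, already for bandits, by (12) below. The proof, in Appendix C, builds a space that nearly contains the value functions of all $M$ models and applies Corollary 4.2.

## 5 Conclusions

In contextual bandits, perfect reuse is possible up to about $Mk$ changes. Beyond about $A^2k$ changes, the regret is that of switching among $M$ known policies. Two questions remain: whether these rates can be attained efficiently, and how the second term of Theorem 4.5 should depend on the size of the MDP.

## Appendix A. Proof of the upper bound

### A.1 Proof of Proposition 3.1

Let $\bar E=E_{x_t}+\operatorname{span}(\hat f_t)$, so that $\dim\bar E\le d$. The Kiefer–Wolfowitz theorem says that a space of functions of dimension at most $d$ on a finite set admits a probability $\nu^0$ with $\max_av(a)^2\le d\sum_a\nu^0(a)v(a)^2$ for all its members $v$. Apply it to $\{u/\sqrt c:u\in\bar E\}$ and set $p^0=\nu^0/c$. Then
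$$u(a)^2\le d\,c(a)\|u\|_0^2\qquad(u\in\bar E).\tag{4}$$

Give $\bar E$ the inner product $(u,v)=d\langle u,v\rangle_0$, with norm $|\cdot|$. Define $z_a\in\bar E$ by $(u,z_a)=u(a)/\sqrt{c(a)}$. By (4), $|z_a|\le1$.

Let $P$ be the orthogonal projection onto the set of $u\in\bar E$ with $\langle u,g-\hat f_t\rangle_0=0$ for all $g\in W$. This subspace has codimension at most $M$. Choose a probability $\nu$ maximizing $\log\det Q$, where
$$Q=P+M\Sigma,\qquad\Sigma=\sum_a\nu(a)z_az_a^\top,$$
and set $p^W=\nu/c$. The maximum is finite, because $\nu^0$ gives $\Sigma=\mathrm{Id}/d$. First-order optimality yields
$$M(z_a,Q^{-1}z_a)\le\operatorname{tr}(Q^{-1}M\Sigma)=\dim\bar E-\operatorname{tr}(Q^{-1}P).$$
For a unit vector $v$ in the range of $P$, we have $(v,Q^{-1}v)\ge1/(v,Qv)\ge1-M(v,\Sigma v)$. Summing over an orthonormal basis of the range bounds the right side by $M+M\operatorname{tr}\Sigma\le2M$.

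Hence $y=Q^{-1}z_a$ satisfies $|Py|^2+M(y,\Sigma y)\le2$. Put $h_a^W=\sqrt{d/2}\,Py$. Part 2 is immediate, and part 1 follows from $|Py|^2\le2$ and (4). For $u\in\bar E$,
$$\frac{u(a)}{\sqrt{c(a)}}=(u,Qy)=\sqrt{2d}\,\langle u,h_a^W\rangle_0+M(u,\Sigma y),\qquad|M(u,\Sigma y)|\le\sqrt{2M}\,\|u\|_W .$$
Take $u\in\bar E$ with $\|u-e_t\|_\infty\le\varepsilon_t$. Replacing $u$ by $e_t$ costs at most $(1+\sqrt{2d}+\sqrt{2M})\varepsilon_t\le4\sqrt d\,\varepsilon_t$. ∎

### A.2 Parameters, conditioning and forecast error

We have $n\ge\Gamma/S\ge64\lambda^3M$ and $m^*\ge288\lambda d$. So every auditor satisfies
$$m\ge4\lambda M,\qquad\iota n\ge16Jm,\qquad m\beta^2\le10\lambda.\tag{5}$$
For a strong auditor, $\iota/q=16Jm\Delta^2S/\Gamma$ and $288\lambda d\le m\Delta^2\le320\lambda d$. Since $\Gamma\le dS$,
$$1\le\iota/q\lesssim\sqrt{S/k}\,/M.\tag{6}$$
In particular $q/\iota$ is always a probability.

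**Conditioning.** Fix a block $b$ of auditor $\ell$. Until $b$ ends, its activity and the observations in its audit rounds assigned to $\ell$ affect no weights and no forecast. This has two consequences.

- The activity of $b$ is independent of the weights, forecasts, probes, assignments and coins used during $b$.
- Let $\mathcal G_b$ record everything up to the end of $b$, except the draws and rewards in those audit rounds. Then $I$ and all probes and flags in $b$ are $\mathcal G_b$-measurable. Given $\mathcal G_b$, the outcomes of the rounds $t\in I$ are independent draws from the respective designs $p^0$.

**Forecast error.** The forecaster averages at most $N^MT^SM^{S+1}\le e^{4\lambda S}$ sequences. Squared loss on $[0,1]$ is $\frac12$-exp-concave, so its regret against the true sequence is at most $8\lambda S$. Taking expectations, the sum of $e_t(a_t)^2$ over decision rounds has mean at most $8\lambda S$.

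Let $v_{t,\ell}=\sum_Ww_\ell(W)\|e_t\|_W^2$, with the weights in force at round $t$. Since $q\le1/2$, the sampling probabilities in Algorithm 1 give
$$\mathbb E\sum_te_t(\hat a_t)^2\le32\lambda S,\qquad\sum_\ell q_\ell\,\mathbb E\sum_t\big(\|e_t\|_0^2+v_{t,\ell}\big)\le32J\lambda S,\tag{7}$$
where the designs in term $\ell$ are those of its scale. Auditor $\ell$ samples round $t$ with probability $q/(2J)$, independently of $\hat f_t$ and $w_\ell$. Adding the audit rounds therefore gives $\mathbb E\sum_te_t(a_t)^2\le40\lambda S$.

### A.3 Regret decomposition

Let $\rho_t=\max_af_t(a)-\hat f_t(\hat a_t)$. Call round $t$ *$\Delta$-bad* if
$$\rho_t\ge\Delta,\qquad\varepsilon_t\le\frac\Delta{16\sqrt d},\qquad v_{t,\ell}\le\frac{\Delta^2}{16M}\ \text{ for all auditors $\ell$ of scale }\Delta .$$
A complete block is *clean* if $f_t$ is constant on it. A block of $\ell=(\Delta,L)$ is *heavy* if it contains at least $n$ $\Delta$-bad rounds. Let $K_\ell$ count the clean heavy blocks of $\ell$.

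**Lemma A.1.** $\displaystyle R_T\lesssim\lambda^2\delta T+\sqrt d\sum_t\varepsilon_t+\frac{\delta T}S\sum_\ell\mathbb EK_\ell$.

*Proof.* The regret in round $t$ equals
$$\rho_t+\big[\hat f_t(\hat a_t)-\hat f_t(a_t)\big]-e_t(a_t).$$
The middle term has mean at most $q\Delta=\delta$. By Cauchy–Schwarz, the last terms contribute at most $\sqrt{40\lambda ST}\le\delta T$ in total.

Rounds with $\rho_t<4\delta$ contribute at most $4\delta T$ to $\sum_t\rho_t$. In any other round, some scale has $\Delta\le\rho_t\le2\Delta$. If the round is not $\Delta$-bad, then either $\rho_t\le32\sqrt d\,\varepsilon_t$, or $\rho_t\le32Mq_\ell v_{t,\ell}/\delta$ for some $\ell$. By (7), the latter bounds have expected sum at most $1024\lambda^3MS/\delta\le16\delta T$.

It remains to count $\Delta$-bad rounds. Each stationary segment is a disjoint union of at most $2\lambda$ dyadic blocks. Repeatedly halve any heavy block in this partition. The process stops because $n>1$. The final partition has at most $2\lambda(S+1)+\sum_LK_{(\Delta,L)}$ blocks, none of them heavy. Each contributes at most $2\Delta n=2\delta T/S$. Now sum over the at most $\lambda$ scales. ∎

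### A.4 Moments of the weak score

Fix an active block and libraries $V,W$, and condition on $\mathcal G_b$. Define
$$B=(\mathrm{Id}+G)^{-1},\quad\mu_t=\mathbb E\xi_t,\quad\mu=\sum_t\mu_t,\quad\sigma=\mu^\top B\mu,\quad D=\sum_t\|\mu_t\|^2 .$$
Let $\varphi(z)=z-z^2/4$ and $\Phi=\varphi\circ\operatorname{clip}$.

**Lemma A.2.** We have
$$\mathbb E\Phi(\eta U)\ge\tfrac14\min\{\eta\sigma,1\}-2\eta D-\eta^2M.$$
If all $\mu_t$ vanish, then also $\mathbb E\Phi(-\eta U)\ge-\eta^2M$.

*Proof.* By independence, $\mathbb EU=\sigma-\sum_t\mu_t^\top B\mu_t\ge\sigma-D$.

Let $\zeta_t=\xi_t-\mu_t$ have covariance $C_t$. Since $|Y_t-\hat f_t(a_t)|\le1$, we have $\sum_tC_t\preceq G$. Now
$$U-\mathbb EU=2\sum_t(\mu-\mu_t)^\top B\zeta_t+\sum_{s\ne t}\zeta_s^\top B\zeta_t,$$
and the two terms are uncorrelated. The first has variance at most $8\sigma+8D$, because $BGB\preceq B\preceq\mathrm{Id}$. The second has variance $2\sum_{s\ne t}\operatorname{tr}(BC_sBC_t)\le2\operatorname{tr}(BGBG)\le2M$. Thus
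$$\operatorname{Var}U\le8\sigma+8D+2M.$$

The function $\Phi$ is nondecreasing, takes values in $[-5/4,3/4]$, and satisfies $\Phi(z)\ge z-z^2/2$. If $\eta D\ge1$ the claim is trivial. Assume $\eta D<1$ and put $s=\min\{\eta\sigma,1\}$.

Suppose first that $\sigma\le1/(16\eta^2)$. Shift $\eta U$ down so that its mean is $s-\eta D$, and apply the quadratic lower bound on $\Phi$. Since $(s-\eta D)^2\le s+\eta D$,
$$\mathbb E\Phi(\eta U)\ge\tfrac s2-\tfrac32\eta D-4\eta^2\sigma-4\eta^2D-\eta^2M.$$
The claim follows, because $4\eta^2\sigma\le s/4$ and $\eta\le1/64$.

Suppose instead that $\sigma>1/(16\eta^2)$. Then $\eta\sigma>4$, $D<\sigma$ and $\eta\mathbb EU-1\ge\eta\sigma/2$. Chebyshev's inequality gives
$$\mathbb P(\eta U<1)\le\frac{64}\sigma+\frac{8M}{\sigma^2}\le\frac14+\frac{\eta^2M}2.$$
Hence $\mathbb E\Phi(\eta U)\ge\frac34-2\mathbb P(\eta U<1)\ge\frac14-\eta^2M$.

The last assertion follows from $\mathbb EU=0$, $\operatorname{Var}U\le2M$ and the quadratic lower bound. ∎

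### A.5 Counting heavy blocks

**Lemma A.3.** Every auditor satisfies $\mathbb EK_\ell\lesssim S+(dS/T)\sum_t\varepsilon_t^2$.

*Proof.* Write $w_b$ for the auditor's weights during block $b$. Let $V^*$ be a library containing every model that occurs.

**Step 1: The weight of $V^*$.** Its final weight is at most $N^M$ times its initial weight. Apply $\log(1+y)\ge y-y^2$, valid for $|y|\le1/4$, to the factors in (3). Jensen's inequality then gives, on every sample path,
$$\sum_{b\text{ active}}\sum_Ww_b(W)\Big[\varphi\big(\psi(V^*,W)\big)+\varphi\big(-\psi(W,V^*)\big)\Big]\le8Mk.\tag{8}$$
For $t\in I^{W,f}$ we have $\mathbb E[X_t^{W,f}\mid\mathcal G_b]=\langle e_t,h_t^{W,f}\rangle_0$. Since $f_t\in V^*$, Proposition 3.1(2) shows that
$$\mathbb E\big[X_t^{V^*,f}\mid\mathcal G_b\big]=0\quad\text{for all $f$ and $t$, whether or not $b$ is clean.}\tag{9}$$

**Step 2: Heavy blocks supply evidence.** If $b$ is active and clean with model $f$, let $\mathcal W_b=\{W:I^{W,f}\ne\emptyset\}$. Otherwise let $\mathcal W_b=\emptyset$. For $W\in\mathcal W_b$, the definition of a flag gives
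$$\mathbb E\Big[\sum_tX_t^{W,f}\,\Big|\,\mathcal G_b\Big]\ge m\beta.\tag{10}$$
We claim that
$$\mathbb E\sum_bw_b(\mathcal W_b)\ge\frac q\iota\Big(\frac13\mathbb EK_\ell-1\Big).\tag{11}$$

Consider a bad round of a clean block, and let $a$ be the best action of $f$. Then $e_t(a)\ge\Delta c(a)$. By Markov's inequality, libraries of total weight at least $1/2$ have $\sqrt{2M}\|e_t\|_W\le\Delta/2$. For these, Proposition 3.1(3) gives $\sqrt{2d}\langle e_t,h_a^W\rangle_0\ge\Delta/4$, so the round is $(W,f)$-flagged. By averaging, in a clean heavy block, libraries of total weight at least $1/3$ have at least $n/4$ flagged rounds.

Now fix $W$. Whether a round is flagged is determined before its assignment is drawn. The round is an audit round of $\ell$ with a successful coin with probability $\iota/(2J)$. Count these successes along the first $\lceil n/4\rceil$ flagged rounds, adding dummy trials if the block has fewer. The count is binomial, with mean at least $2m$ by (5). It falls below $m$ with probability at most $e^{-m/4}\le1/T$. Activity is independent of all these events, and there are at most $T$ blocks. This proves (11).

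**Step 3: Strong auditors.** Each $X_t^{W,f}$ has conditional variance at most $1$ and absolute value at most $\sqrt{2d/\Delta}\le1/(4\beta)$. By (9) and Bernstein's inequality, $\psi(W,V^*)=1$ with conditional probability at most $Me^{-m\beta^2/9}\le M/T$.

For $W\in\mathcal W_b$, (10) and Chebyshev's inequality give $\psi(V^*,W)=1$ with conditional probability at least $1/2$. For other $W$, $\varphi(\psi(V^*,W))\ge0$. Taking expectations in (8),
$$\tfrac38\,\mathbb E\sum_bw_b(\mathcal W_b)\le8Mk+\tfrac54M .$$
By (11), (6) and (2), $\mathbb EK_\ell\lesssim1+\sqrt{kS}\lesssim S$.

**Step 4: Weak auditors.** If $L<n$ there are no heavy blocks. Otherwise the expected number of complete active blocks is at most $qT/n=S$.

For $W\in\mathcal W_b$ and $V=V^*$, (10) gives a coordinate $j$ of $\mu$ that is at least $\sqrt m\beta$. Since $G_{jj}\le1$, Cauchy–Schwarz gives $\sigma\ge m\beta^2/2$. Also $\eta m\beta^2/2\le1$, by (2) and (5). Insert Lemma A.2 and (9) in (8), and use $\eta^2S=k$:
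$$\frac{\eta m\beta^2}8\,\mathbb E\sum_bw_b(\mathcal W_b)\le10Mk+2\eta\bar D,\qquad\bar D=\mathbb E\sum_{b\text{ active}}\sum_Ww_b(W)D_b(W).$$
Here $D_b(W)$ is the quantity $D$ for the score of $V^*$ against $W$.

By Proposition 3.1(3), every probe $h$ of $W$ has $\langle e_t,h\rangle_0^2\lesssim(1+M\|e_t\|_W^2)/d+\varepsilon_t^2$. Each of the $M$ coordinates uses at most $m$ rounds, so
$$D_b(W)\lesssim\frac Md+\frac Mm\sum_{t\in I}\Big(\frac Md\|e_t\|_W^2+\varepsilon_t^2\Big).$$
A round is sampled with probability $q/(2J)$. Using (7), $m\ge4\lambda M$, $mJ\ge n/32$ and $q/n=S/T$, we obtain
$$\bar D\lesssim\frac{MS}d+\frac{MS}T\sum_t\varepsilon_t^2 .$$
Finally, $qm\beta^2\ge\Gamma/(1024JdS)$. So (11) and the definition of $\Gamma$ yield
$$\mathbb EK_\ell\lesssim1+\frac{JdS}\Gamma\big(M\sqrt{kS}+\bar D\big)\lesssim S+\frac{dS}T\sum_t\varepsilon_t^2 .\qquad∎$$

### A.6 Combining the bounds

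Lemmas A.1 and A.3 give $R_T\lesssim\lambda^2\sqrt{\Gamma T}+\lambda^2d\sum_t\varepsilon_t$, which is Theorem 4.1.

For Corollary 4.2, run SAR with
$$d'=\max\{d,128\lambda^3M\},\qquad S'=\max\{S,\lceil(128\lambda^3M)^2k\rceil\}.$$
Then $\Gamma\le d'S'$ and $\Gamma\lesssim\lambda^3M(S+d'^2k)$, and the corollary follows.

For the upper bound in Theorem 4.3, take $d=A+1$. If $\Gamma\le dS$, use SAR. Otherwise use SquareCB with the forecaster of Section 3.1, trained on all rounds. Given a forecaster with squared-loss regret $\mathsf E$, SquareCB has expected regret $O(\sqrt{AT(\mathsf E+\log T)})$ (Foster and Rakhlin, 2020, Theorem 1). Here $\mathsf E\lesssim Mk+\lambda S$ and $AS<\Gamma$, so the regret is $O(\lambda^2\sqrt{T\Psi})$. ∎

## Appendix B. Proof of the lower bound

Apart from $T,S,M,A,N,k$ and $\lambda$, notation is local to each remaining appendix. We bound the average regret over random environments drawn independently of the learner. Each bound then holds for some fixed environment. Rounds left over by rounding keep the last model.

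### B.1 Costs of switching and of learning each model

For $A\ge2$ arms and $n$ rounds, there are $A$ Bernoulli bandits on which every policy has average regret at least $\frac1{20}\min\{n,\sqrt{An}\}$ (Auer et al., 2002, Theorem 5.1 and its proof).

Draw such an instance independently in each of $S+1$ equal segments. Use $\min\{M,A\}$ arms and give the others reward zero. Then
$$R_T^\star\gtrsim\min\big\{T,\sqrt{\min\{M,A\}\,ST}\big\}.\tag{12}$$

Alternatively, use $M$ segments. Divide each into $K=\min\{\lfloor k/\log T\rfloor,\lfloor T/M\rfloor\}$ phases with independent instances, and let the context announce the phase. The class has $A^K\le N$ members, and
$$R_T^\star\gtrsim\min\big\{T,\sqrt{MAkT/\lambda}\big\}.\tag{13}$$

### B.2 Cost of hidden labels

Let $T$ exceed a universal constant, and let $100\le A\le T$, $A'=A-1$ and $N_0=T^8$. The actions are $0,1,\dots,A'$. Contexts are i.i.d. uniform on $[A']^{N_0}$. For $i\in[N_0]$ and $s\in\{-1,0,1\}$, define
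$$f_{i,s}(x,0)=\tfrac12+\tfrac\Delta2,\qquad f_{i,s}(x,a)=\tfrac12+s\Delta\,\mathbf 1\{a=x(i)\}\quad(a\ne0).$$
The function with $s=0$ does not depend on $i$, and we call it $f_\emptyset$.

Fix $1\le r\le A'$, and draw $i_1,\dots,i_r$ independently and uniformly from $[N_0]$. Take $B$ windows of length $L\ge50\lambda$, with $BL\le T$. Window $b$ uses the model $f_{i_{j_b},s_b}$, where the labels $(j_b,s_b)$ are i.i.d. uniform on $[r]\times\{\pm1\}$.

**Lemma B.1.** Let $\tau>0$, and suppose that, for a small universal constant $c_0$,
$$\Delta\le c_0\lambda^{-2}\min\Big\{1,\ \sqrt{A/L},\ \big(r^2A^2/(\tau L)\big)^{1/4}\Big\}.$$
Suppose also that one of the following holds:

- $\tau=BL$;
- $r=1$, and under $f_\emptyset$ the policy takes more than $\tau$ nonzero actions with probability at most $1/200$.

Then the average regret is at least $\Delta BL/16$.

*Proof.* Set
$$n_0=\Big\lceil\frac{6L}{A'}\Big\rceil+4\lambda\le\frac L2,\quad\bar n=\frac\tau{A'}\min\Big\{1,\frac L{A'}\Big\},\quad n_1=6\bar n+3\lambda n_0,\quad z=\sqrt{10\lambda n_0},\quad\theta=12\lambda\Delta.$$
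We have $n_0\lesssim\lambda\max\{1,L/A\}$ and $\bar nn_0\lesssim\lambda\tau L/A^2$. For small $c_0$, it follows that
$$\theta z\le1/2,\qquad64\,n_1\theta^4z^2\le r^2.\tag{14}$$
We use the Chernoff bound in the form $\mathbb P(Z\ge u)\le2^{-u/v}$ for $u\ge6\mathbb EZ$, where $Z$ is a sum of independent variables in $[0,v]$.

Round $t$ *hits* index $i$ if $a_t=x_t(i)$. A hit is a *repeat* if $i$ was already hit in the same window. An action sequence *exposes* $i$ if it has more than $n_0$ hits on $i$ in some window, or more than $n_1$ repeats on $i$ in total.

**Step 1: Generating rewards from tapes.** For each $(b,j)$, take a tape of $n_0$ signs. Given the labels, all entries are independent, with mean $s_b\theta$ if $j=j_b$ and mean $0$ otherwise.

When a nonzero action is played in window $b$, read the next entry of tape $(b,j)$ for every $j$ such that $i_j$ is hit. Return a Bernoulli reward with mean $\frac12+\frac1{12\lambda}(\text{sum of the entries read})$. Rewards of action $0$ are generated directly.

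*Stop* this procedure, just before reading, if one of the following holds. The current action is included in the counts.

- (a) More than $6\lambda$ tapes would be read.
- (b) More than $\tau$ nonzero actions have been taken.
- (c$_j$) The index $i_j$ is exposed, or the entries already read from tape $(b,j)$ have a sum of absolute value above $z$.

After a stop, generate all rewards directly. This produces the correct law $\mathbb P$ of the interaction.

The indices $i_j$ are distinct except with probability $T^{-6}$. If they are distinct, the number that point to a given action in a given round is binomial with mean at most $1$. A union bound gives $\mathbb P(\text{stop by (a)})\le2T^{-4}$.

Let $\mathbb Q_j$ be the law of the same procedure when windows with $j_b=j$ use $f_\emptyset$, so that all tapes $(b,j)$ are fair.

**Step 2: Exposure is rare under $\mathbb Q_j$.** Fix an action sequence with at most $\tau$ nonzero entries. Over the random contexts, it exposes different indices independently. The expected number of repeats on an index is at most $\bar n$. Apply the Chernoff bound first to the hits in each window, and then to the repeat counts of the windows, truncated at $n_0$. Each index is exposed with probability at most $T2^{-4\lambda}+2^{-3\lambda}\le2T^{-3}$.

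There are at most $A^T$ sequences. By the sub-Gaussian maximal inequality, the largest fraction of indices exposed by any of them has expectation at most
$$2T^{-3}+\sqrt{T\log A/(2N_0)}\le3T^{-3}.$$
Under $\mathbb Q_j$, the index $i_j$ is independent of the contexts and actions. Apply the last bound to the learner's sequence, with every nonzero action beyond the first $\tau$ replaced by $0$. Also, by Hoeffding's inequality, some prefix of some tape $(b,j)$ has absolute sum above $z$ with probability at most $2Te^{-5\lambda}\le T^{-3}$. Hence
$$\mathbb Q_j\big(\text{stop by (c}_j\text{) and not by (b)}\big)\le4T^{-3}.\tag{15}$$

**Step 3: Change of measure.** Condition on the indices, the contexts, all auxiliary randomness, and all tapes $(b,j')$ with $j'\ne j$. These have the same law under $\mathbb P$ and $\mathbb Q_j$. The run up to the stop is then determined by the entries read from the tapes $(b,j)$.

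For $h$ signs with sum $u$, the likelihood ratios of mean $\pm\theta$ against mean $0$ are
$$\Lambda^\pm=(1-\theta^2)^{h/2}\exp(\pm u\operatorname{artanh}\theta).$$
For $h\le n_0$, their average $\Lambda$ is at least $1/2$, by (14). So under $\mathbb P$ the labels are conditionally independent, the sign is fair given $j_b=j$, and $j_b=j$ has conditional probability
$$\gamma_b=\Big(1+\sum_{j'\ne j}\Lambda(\text{tape }(b,j'))\Big)^{-1}\le\frac2r.$$
Given the prefix already read from tape $(b,j)$, its next entry has mean
$$\kappa=\gamma_b\theta\,\frac{(\Lambda^+-\Lambda^-)/2}{1-\gamma_b+\gamma_b\Lambda}$$
under $\mathbb P$, and mean $0$ under $\mathbb Q_j$. For the first entry of a tape, $\kappa=0$. At most $n_1$ other entries are read before the stop, and each has
$$|\kappa|\le2\gamma_b\theta\sinh(z\operatorname{artanh}\theta)\le8\theta^2z/r.$$
Each read contributes a factor to the likelihood ratio whose conditional second moment under $\mathbb Q_j$ is $1+\kappa^2$. By (14), the likelihood ratio of the stopped run has second moment at most $e$. Cauchy–Schwarz gives $\mathbb P(F)\le\sqrt{e\,\mathbb Q_j(F)}$ for every event $F$ of the stopped run.

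**Step 4: Regret.** By (15), stops by some (c$_j$) and not by (b) have total probability at most $r\sqrt{4eT^{-3}}\le4T^{-1/2}$. If $\tau=BL$, then (b) never occurs. In the other case, $\mathbb Q_1$ is the law under $f_\emptyset$, so a stop by (b) has probability at most $\sqrt{e/200}<1/8$. For large $T$, a stop therefore has probability at most $1/4$.

For each $b$, with probability at least $1/4$ we have $s_b=1$ and no stop. At least $L/2$ rounds of the window then miss $i_{j_b}$, and each costs at least $\Delta/2$. ∎

### B.3 Proofs of Theorems 4.3 and 4.4

**Theorem 4.3.** Given (12) and (13), it remains to prove
$$R_T^\star\gtrsim\lambda^{-3}\min\big\{T,\ \sqrt{AST},\ \sqrt{MAT}(kS)^{1/4}\big\}.$$
This already follows from (12) or (13) if $T$ is bounded, $A<100$, $M>A$, $T<100\lambda S$ or $S<k$. Otherwise set
$$r=\lfloor M/2\rfloor,\quad K=\Big\lfloor\frac k{9\log T}\Big\rfloor,\quad B=\lfloor S/K\rfloor,\quad L=\Big\lfloor\frac T{KB}\Big\rfloor,\quad\tau=BL.$$
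Run $K$ independent copies of the construction in succession, and let the context announce the copy. A model now consists of a sign and one index for each copy. The class has $2N_0^K\le N$ members. The environment uses at most $2r\le M$ models, one for each pair $(j,s)$, and has fewer than $S$ changes.

Lemma B.1 applies to each copy, conditionally on the earlier ones. Since $L\asymp T/S$, $\tau L\asymp T^2/(KS)$ and $K\gtrsim k/\lambda$, the largest permitted $\Delta$ gives the claim. ∎

**Theorem 4.4.** Use one copy, and include $f_\emptyset$ in the class. Take $r=1$, $B=S$, $L=\lfloor T/S\rfloor$ and $\tau=400R_0/\Delta$. Under $f_\emptyset$ each nonzero action costs $\Delta/2$, so Markov's inequality gives the second alternative of Lemma B.1. The condition on $\Delta$ holds for
$$\Delta=c\lambda^{-3}\min\big\{1,\ \sqrt{A/L},\ (A^2/(R_0L))^{1/3}\big\}$$
with a small universal constant $c$. The regret is then at least a constant times $\Delta T$. ∎

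## Appendix C. Extension to Markov decision processes

We treat each deterministic policy $\pi$ as an action. For an MDP $P$, let $P^\pi$ be the trajectory law and $V^P(\pi)$ the expected payoff. Let $P(z)$ be the next-state law at the step, state and action $z=(h,x,a)$. Write
$$\mathsf h^2(p,q)=\sum(\sqrt p-\sqrt q)^2,\qquad\operatorname{dist}(P,Q)=\max_\pi\mathsf h(P^\pi,Q^\pi).$$
Rounding the kernels gives a finite class with $k\lesssim X^2AH\log(XHT)$ that approximates all trajectory laws within $T^{-2}$ in total variation. By coupling, we may assume that the true MDPs lie in this class, at a cost of $O(1)$ in regret.

### C.1 Linearization

**Lemma C.1.** Each MDP $Q$ determines a space $E(Q)$ of dimension at most $1+X^2AH$ such that, for every $P$,
$$\min_{u\in E(Q)}\|V^P-u\|_\infty\le8H\operatorname{dist}(P,Q)^2.$$

*Proof.* Let $\varrho$ be the payoff, and let subscripts indicate products of transition probabilities over the given steps. Telescoping over the trajectories consistent with $\pi$,
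$$V^P(\pi)-V^Q(\pi)=\sum_h\sum_{\text{trajectories}}P_{<h}(P_h-Q_h)Q_{>h}\,\varrho.$$
Replace $P_{<h}$ by $Q_{<h}$. The result is linear in the $X^2AH$ entries of $P-Q$, with coefficients that depend only on $Q$ and $\pi$. Let $E(Q)$ be spanned by $V^Q$ and these coefficient functions.

The error in term $h$ is at most $\sum_{\text{prefixes}}|P_{<h}-Q_{<h}|\,\|P(z_h)-Q(z_h)\|_1$. Put $\epsilon=\operatorname{dist}(P,Q)$. The triangle inequality and data processing give
$$\mathbb E_P^\pi\,\mathsf h^2\big(P(z_h),Q(z_h)\big)=\mathsf h^2(P_{<h}P_h,\,P_{<h}Q_h)\le4\epsilon^2,$$
and the same bound holds under $Q$. By Cauchy–Schwarz and $\|p-q\|_1\le2\mathsf h(p,q)$, the error in term $h$ is at most
$$\epsilon\Big(8\sum_{\text{prefixes}}(P_{<h}+Q_{<h})\,\mathsf h^2\big(P(z_h),Q(z_h)\big)\Big)^{1/2}\le8\epsilon^2.\qquad∎$$

### C.2 Estimation from consecutive episodes

The next procedure is a form of reward-free exploration with inverse-count bonuses, as in Ménard et al. (2021).

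**Lemma C.2.** There is $D_0=\operatorname{poly}(X,A,H,\lambda)\ge1$ and, for each $n\le T$, a procedure that uses $n$ episodes and may output an MDP. If the model is $P$ throughout, then:

- with probability at least $1/2$ it outputs $Q$ with $\operatorname{dist}(P,Q)^2\le D_0/n$;
- with probability at most $T^{-3}$ it outputs an MDP that violates this bound.

*Proof.* Before episode $i$, let $N_i(z)$ be the visit counts and $\hat P_i$ the empirical MDP, arbitrary at unvisited $z$. Put $b_i(z)=\alpha/(N_i(z)+1)$, where $\alpha=CX\log(XAHT)$ for a large constant $C$. Let $\mathcal C_i$ contain the MDPs $Q$ with $\mathsf h^2(Q(z),\hat P_i(z))\le b_i(z)$ for all $z$.

The empirical law $\hat p$ of $j$ samples on $X$ points satisfies $\mathbb P(\mathrm{KL}(\hat p\|p)>u)\le(j+1)^Xe^{-ju}$, and $\mathsf h^2\le\mathrm{KL}$. By a union bound, the event $F$ that $P\in\mathcal C_i$ for all $i$ has probability at least $1-T^{-3}/4$.

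Let $\omega_i=\max_{\pi,\,Q\in\mathcal C_i}\mathsf h^2(Q^\pi,\hat P_i^\pi)$, and play a maximizing policy. At the end, output some $\hat P_i$ with $\omega_i\le D_0/n$, if one exists. On $F$, any output satisfies the bound.

Changing one step of the kernel at a time gives, for any $Q$,
$$\mathsf h^2(P^\pi,Q^\pi)\le H\,\mathbb E_P^\pi\sum_h\mathsf h^2\big(P(z_h),Q(z_h)\big).$$
So if $P\in\mathcal C_i$, the triangle inequality gives $\omega_i\le10H\,\mathbb E[\sum_hb_i(z_{i,h})\mid\text{past}]$. On every path, $\sum_{i,h}b_i(z_{i,h})\le\alpha XAH\lambda$. Hence $\mathbb E[\mathbf 1_F\,n\min_i\omega_i]\le10\alpha XAH^2\lambda$. Take $D_0=40\alpha XAH^2\lambda$ and apply Markov's inequality. ∎

### C.3 Proof of Theorem 4.5

**Step 1: The policy.** For each power of two $n\le T$, cut time into blocks of length $n$. Select each complete block independently with probability $\gamma=1/(S+\sqrt T)$. Run Lemma C.2 on every selected block that is not inside a longer selected block. These runs use at most $\lambda\sqrt T$ episodes in expectation.

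Keep one list of MDPs for each $n$. Add an output to list $n$ if its distance from every member exceeds $2\sqrt{D_0/n}$ and the list has fewer than $M+6\lambda$ members. Let $E_t$ be the sum of the spaces $E(Q)$ over all MDPs listed before episode $t$. Its dimension is $\operatorname{poly}(M,X,A,H,\lambda)$.

On the remaining episodes, run the policy of Corollary 4.2 with $E_t$ as the context's space. The lists do not depend on those episodes. Conditionally on the selections and the runs, this policy therefore faces an environment fixed in advance, which we pad to length $T$. It suffices to bound $\mathbb E\sum_t\varepsilon_t$ over the remaining episodes.

**Step 2: The lists stay short.** For each $n$, at most $S$ blocks contain a change, so the expected number of them that are selected is at most $1$. With probability $1-O(1/T)$, at most $6\lambda$ are selected for each $n$, and every output from a stationary block is accurate. The complementary event contributes $O(1)$ to $\mathbb E\sum_t\varepsilon_t$.

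On the good event, two outputs from stationary $n$-blocks with the same model are within $2\sqrt{D_0/n}$ of each other. So each model adds at most one member to each list, and the size limit never rejects an output. After one such output, list $n$ permanently has a member within $3\sqrt{D_0/n}$ of that model.

**Step 3: Misspecification.** Call a remaining episode *$n$-uncovered* if list $n$ has no member within $3\sqrt{D_0/n}$ of its model. At most $(S+1)n$ episodes lie in $n$-blocks that are incomplete or contain a change.

Condition on the selection of longer blocks. Each stationary $n$-block outside them gives an accurate output with probability at least $\gamma/2$, independently of the others. For each model, the first such output takes at most $2/\gamma$ of its blocks in expectation. So the expected number of $n$-uncovered episodes on the good event is at most $n(S+1+2M/\gamma)$.

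Suppose $n$ is the smallest length for which episode $t$ is uncovered. Then $\varepsilon_t\le144HD_0/n$: this is trivial for $n=1$, and otherwise follows from Lemma C.1 applied to list $n/2$. If there is no such length, then $\varepsilon_t\le144HD_0/T$. Summing over $n$,
$$\mathbb E\sum_t\varepsilon_t\lesssim\lambda HD_0M\,(S+\sqrt T).$$
Substituting this in Corollary 4.2 proves the theorem. ∎
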